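# Three inequalities characterize, up to lower-order terms, the types of matrix multiplication algorithms with small factor ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The type of a matrix multiplication algorithm is the polynomial that records the ranks of the three matrices in each summand. For $n\times n$ matrices, its three partial derivatives at $(1,1,1)$ are known to be at least $n^3$. We prove a converse over every field. Let $T$ have nonnegative integer coefficients, be divisible by $XYZ$, and have degree at most $n^{1/14}$ in each variable. If $T$ satisfies these three inequalities, then it becomes a type after $O(n^{3-1/14})$ copies of $XYZ$ are added. We also construct an algorithm with $O(n^{2.85}\log n)$ summands, each of which has at least two factors of rank one.

## 1 Introduction

Many matrix multiplication algorithms have been found since Strassen's [17], and the ranks of their factors are a standard way to tell them apart [7, 15, 18]. Perminov [13] lists 62,029 rank patterns for the $3\times3$ product with 23 multiplications alone. Much less is known about which patterns can occur. We first fix the terminology.

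**Definitions 1.1.** An *algorithm* $\langle m\times n\times p:r\rangle$ over a field $\mathbb F$ is a list of $r$ triples of nonzero matrices such that
$$\sum_{i=1}^r P_i\otimes Q_i\otimes S_i=\sum_{\alpha\le m,\ \beta\le n,\ \gamma\le p}E_{\alpha\beta}\otimes E_{\beta\gamma}\otimes E_{\gamma\alpha}.$$
It need not be minimal or irredundant. When $m=n=p$, we write $\mathcal M_n$ for the right-hand side.

The *rank triple* $(a_i,b_i,c_i)$ of a summand lists the ranks of $P_i,Q_i,S_i$. The summand is *simple* if this triple is $(1,1,1)$. Following Sedoglavic and Smirnov [15], the *type* of the algorithm is $\sum_iX^{a_i}Y^{b_i}Z^{c_i}$.

A *candidate* is a polynomial $T$ with nonnegative integer coefficients that is divisible by $XYZ$. Its *height* is its largest degree in one variable. Its *rank sums* $\sigma_X,\sigma_Y,\sigma_Z$ are its partial derivatives at $(1,1,1)$.

Friedman [5] showed that the type of any algorithm for $\mathcal M_n$ satisfies
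$$\sigma_X\ge n^3,\qquad \sigma_Y\ge n^3,\qquad \sigma_Z\ge n^3. \tag{1}$$
These inequalities and their equality cases enter recent lower bounds for the $3\times3$ product over $\mathbb F_2$ [19, 20]. The same ranks govern the cost of tensor surgery [1].

Small algorithms suggest that more is true. In the algorithm $\langle3\times5\times5:58\rangle$ of [15], 17 summands have rank triple $(2,2,2)$ and the other 41 have a factor of rank one. Hence $\sum_i\min(a_i,b_i,c_i)=75$, exactly the cost of the classical algorithm. Other algorithms behave in the same way.

| algorithm | $\sum_i\min(a_i,b_i,c_i)$ | $mnp$ |
|---|---|---|
| $\langle2\times2\times2:7\rangle$ [17] | $2+6=8$ | 8 |
| $\langle3\times3\times3:23\rangle$ [10] | $4\cdot2+19=27$ | 27 |
| $\langle3\times3\times6:40\rangle$ [18, §VI] | $16\cdot2+24=56$ | 54 |
| $\langle4\times4\times4:48\rangle$ [4, §3.2] | $16\cdot2+32=64$ | 64 |
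| $\langle3\times5\times5:58\rangle$ [15] | $17\cdot2+41=75$ | 75 |

In these examples, the whole saving is accounted for by summands with no factor of rank one. Is that a law? More generally, which candidates are types? We have not found either question in the literature. We answer the second asymptotically, for candidates of small height.

**Theorem 1.2.** *There is an absolute constant $C$ with the following property. Let $\mathbb F$ be a field, and let $T$ be a candidate of height at most $n^{1/14}$ that satisfies (1). Then, for some integer $0\le e\le Cn^{3-1/14}$, the polynomial $T+e\,XYZ$ is the type of an algorithm for $\mathcal M_n$ over $\mathbb F$.*

For instance, $\frac34n^3+o(n^3)$ summands suffice when the only rank triples allowed are $(2,1,1)$, $(1,2,1)$, $(1,1,2)$ and $(1,1,1)$. So the first question has a negative answer, and the next theorem shows that the supposed law fails by a power of $n$.

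**Theorem 1.3.** *Over every field, $\mathcal M_n$ has an algorithm with $O(n^{2.85}\log n)$ summands, each of which has at least two factors of rank one.*

By (1), "two" cannot be replaced by "three", and no single position can have rank one in every summand. Neither theorem improves a bound on a tensor rank or on the exponent $\omega$, which is at most $9/4$ over $\mathbb C$ [11].

Our constructions use Pan's trilinear aggregation [12]. We aggregate along tripartitions of a set of coordinates, as in [3] and in the uniquely solvable puzzles of [2]. The closest form of this technique is that of Solomonik and Bläser [16], who sum out a coordinate that occurs in at most one factor.

What is new here is that the rows and columns of each factor are treated separately. Four families of unwanted terms then remain expensive. Cancelling them is a small algebraic problem, and we solve it with prescribed ranks.

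A related phenomenon is that the identity matrix can be a sum of matrices, each of which has small rank after a suitable partial transposition. This is implicit in Hrubeš's work on sums of squares [8] and is studied by Rossman and Zhu [14]. We do not use their results.

## 2 Six-index representation of matrix multiplication

Writing $E_{\alpha\beta}=e_\alpha\otimes e_\beta$ turns $\mathcal M_n$ into a tensor with six *legs*:
$$\mathcal M_n=\sum_{\alpha,\beta,\gamma}e_\alpha\otimes e_\beta\otimes e_\beta\otimes e_\gamma\otimes e_\gamma\otimes e_\alpha .$$
A simple summand is then a product of six vectors. Legs that carry the same index receive the same *colour* in $\mathbb Z/3$, so that $(\chi_1,\dots,\chi_6)=(0,1,1,2,2,0)$.

We recall the proof of (1), with a small refinement. The idempotent used in it appears in [19, Lemma 4.2].

**Proposition 2.1.** *Every algorithm for $\mathcal M_n$ satisfies (1). Moreover, $\sigma_X-n^3\ge a_i-\min(b_i,c_i)$ for every $i$.*

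*Proof.* Flatten with legs $(1,3,4)$ as rows and legs $(6,2,5)$ as columns. Then $\mathcal M_n$ becomes the identity matrix of order $n^3$.

Writing $P_i=\sum_{\alpha\le a_i}p_{i\alpha}\otimes p'_{i\alpha}$ factors this identity as $UV$. Here $U$ has the $\sigma_X$ columns $p_{i\alpha}\otimes Q_i$, and $V$ has the rows $p'_{i\alpha}\otimes S_i$, with legs ordered as above. Thus $\sigma_X\ge n^3$, and cyclic symmetry gives the rest of (1).

The matrix $VU$ is idempotent of rank $n^3$, so $I-VU$ has rank $\sigma_X-n^3$. The $i$th diagonal block of $VU$ has entries $(p'_{i\alpha})^{\mathsf T}Q_iS_i\,p_{i\beta}$, so its rank is at most $\min(b_i,c_i)$. The corresponding block of $I-VU$ therefore has rank at least $a_i-\min(b_i,c_i)$. ∎

**Remark 2.2.** For even $n$, the candidate $\frac{n^3}4(X^2YZ+XY^2Z+XYZ^2)$ satisfies (1) with equality, so it is not a type. Hence one cannot always take $e=0$ in Theorem 1.2.

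### 2.1 Constructing large algorithms from small "seeds"

We call the elements of $[K]=\{1,\dots,K\}$ *labels*.

**Definition 2.3.** A *seed of size $K$* is a sum $\mathcal G=\sum_iP_i\otimes Q_i\otimes S_i$, whose factors are $K\times K$ matrices, such that for all labels $s,t$,
$$\begin{aligned}
&\text{(S1)}\ \ \sum_iP_i[s,t]\,Q_i[s,s]\,S_i[t,t]=\delta_{st},&&\text{(S2)}\ \ \sum_iP_i[t,t]\,Q_i[s,t]\,S_i[s,s]=\delta_{st},\\
&\text{(S3)}\ \ \sum_iP_i[s,s]\,Q_i[t,t]\,S_i[s,t]=\delta_{st},&&\text{(S4)}\ \ \sum_iP_i[s,t]\,Q_i[s,t]\,S_i[s,t]=\delta_{st}.
\end{aligned}$$

In these four equations the label $s$ occupies, respectively, the sets of legs
$$\Sigma_1=\{1,3,4\},\quad\Sigma_2=\{3,5,6\},\quad\Sigma_3=\{1,2,5\},\quad\Sigma_4=\{1,3,5\}.$$
These sets and their complements are the eight sets that contain one leg of each colour.

Call $\mathbf s\in[K]^6$ *critical* if the multisets $\{s_6,s_1\}$, $\{s_2,s_3\}$ and $\{s_4,s_5\}$ coincide, and let $\mathcal G(\mathbf s)$ be the coefficient of $\mathcal G$ at $\mathbf s$. The definition says exactly that $\mathcal G(\mathbf s)=1$ for constant tuples and $\mathcal G(\mathbf s)=0$ for all other critical tuples. It imposes nothing on the remaining coefficients.

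Fix $\ell\ge1$ and put $q=2^\ell$. We work in the space with basis $e_{s,y}$, for $s\in[K]$ and $y\in\{0,1\}^\ell$. Let $\mathcal D$ be the sum of the $K$ copies of $\mathcal M_q$ carried by the diagonal blocks.

Choose a word $u_s\in(\mathbb Z/3)^\ell$ for each label $s$. Let $x$ range over the $q^3$ arrays of bits $x_{\nu,c}$, with $\nu\in[\ell]$ and $c\in\mathbb Z/3$. Define
$$x^{s,c}=\big(x_{\nu,\,c+u_s(\nu)}\big)_{\nu\in[\ell]},\qquad \phi_c(x):e_s\mapsto e_{s,\,x^{s,c}} .$$
Each linear map $\phi_c(x)$ is injective. Hence the matrices
$$P_i(x)=\phi_0(x)P_i\phi_1(x)^{\mathsf T},\quad Q_i(x)=\phi_1(x)Q_i\phi_2(x)^{\mathsf T},\quad S_i(x)=\phi_2(x)S_i\phi_0(x)^{\mathsf T}$$
have the same ranks as $P_i,Q_i,S_i$.

**Lemma 2.4.** *The words can be chosen so that, for every seed of size $K$, the difference*
$$\mathcal D-\sum_i\sum_xP_i(x)\otimes Q_i(x)\otimes S_i(x)$$
*is a sum of at most $203\,q^3\max(1,K^6q^{-18/19})$ simple summands.*

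*Proof.* The double sum equals $\sum_{\mathbf s}\mathcal G(\mathbf s)\mathcal W_{\mathbf s}$, where
$$\mathcal W_{\mathbf s}=\sum_x\bigotimes_{j=1}^6e_{s_j,\,x^{s_j,\chi_j}} .$$
For fixed $s$, the map $x\mapsto(x^{s,0},x^{s,1},x^{s,2})$ is a bijection. So $\mathcal W_{(s,\dots,s)}$ is the $s$th block of $\mathcal D$, and the difference in the statement is a linear combination of the $\mathcal W_{\mathbf s}$ with $\mathbf s$ noncritical.

For each $\nu$, leg $j$ of $\mathcal W_{\mathbf s}$ *reads* the bit in position $(\nu,\chi_j+u_{s_j}(\nu))$. Call a bit *shared* if at least two legs read it, and let $w(\mathbf s)$ be the number of shared bits. Once these bits are fixed, the sum over the other bits factors as a scalar times a product of six vectors. Thus $\mathcal W_{\mathbf s}$ is a sum of at most $2^{w(\mathbf s)}$ simple summands.

Choose all the letters $u_s(\nu)$ independently and uniformly. Then
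$$\mathbb E\,2^{w(\mathbf s)}=q^3\rho^\ell,\qquad \rho=\mathbb E\,2^{w_1-3},$$
where $w_1$ counts the shared bits among the three with $\nu=1$. We have $w_1=3$ exactly when each of these bits is read twice. If this event has probability $\pi$, then $\rho\le(1+\pi)/2$.

Let $\mathbf s$ be noncritical, with $g\ge2$ distinct labels. We bound $\rho$ in four cases.

- **$g\le3$.** Some label $s$ has a nonconstant vector of multiplicities in the three colours. The three cyclic shifts of this vector are distinct. So, given the other letters, at most one value of $u_s(1)$ makes every bit be read twice. Hence $\pi\le1/3$ and $\rho\le2/3$.
- **$g=4$.** At least two labels occur only once. Given the other letters, their two legs read independent uniform bits, and these must form a prescribed multiset. Hence $\pi\le2/9$ and $\rho\le11/18$.
- **$g=5$.** Four labels occur only once. Given the other letter, their legs must read the three bits with prescribed multiplicities, which are $(1,1,2)$ or $(0,2,2)$ in some order. Hence $\pi\le12/81$ and $\rho\le31/54$.
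- **$g=6$.** The $729$ ways for six legs to read three bits are equally likely. Of these, $90$ give $w_1=3$. The multiplicities $(6,0,0)$, $(5,1,0)$ and $(4,1,1)$, in any order, give $w_1=1$ in $3+36+90=129$ ways. The other $510$ give $w_1=2$. Hence $\rho=503/972$.

In each case $\rho\le2^{-3g/19}$, because
$$\tfrac23<0.72<2^{-9/19},\qquad \tfrac{11}{18}<0.64<2^{-12/19},$$
$$\tfrac{31}{54}<0.578<2^{-15/19},\qquad \tfrac{503}{972}<0.518<2^{-18/19}.$$

A six-element set has $203$ partitions, and a partition with $g$ parts corresponds to at most $K^g$ tuples. Therefore
$$\mathbb E\sum_{\mathbf s\text{ noncritical}}2^{w(\mathbf s)}\le203\,q^3\max_{2\le g\le6}\big(Kq^{-3/19}\big)^g\le203\,q^3\max(1,K^6q^{-18/19}).$$
Some choice of words does at least as well as this expectation. ∎

It remains to find seeds with suitable ranks. We begin with an explicit one.

## 3 New algorithms with two rank-one factors

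### 3.1 Description of the seed

Let $K=2^d$ and identify the labels with binary strings of length $d$. Let $I$ be the identity matrix and $J$ the all-ones matrix. For $\nu\in[d]$ and $\beta\in\{0,1\}$, define two zero-one matrices:

- $H_\nu[s,t]=1$ if and only if $\nu$ is the first position where $s$ and $t$ differ;
- $R_{\nu\beta}[s,t]=1$ if and only if $s_\nu=\beta$ and $t_\nu\ne\beta$.

Both have zero diagonal, and $R_{\nu\beta}$ has rank one.

**Lemma 3.1.** *The following sum of at most $2d+4$ summands is a seed, and each nonzero summand has at least two factors of rank one:*
$$I\otimes J\otimes J+J\otimes I\otimes J+J\otimes J\otimes I-2\,J\otimes J\otimes J+2\sum_{\nu,\beta}H_\nu\otimes R_{\nu\beta}\otimes R_{\nu\beta}.$$

*Proof.* For $s=t$, each of the four left-hand sides is $1+1+1-2=1$. Now let $s\ne t$. In (S1), (S2) and (S3), exactly two of the first three summands contribute $1$, the fourth contributes $-2$, and the last sum contributes $0$. In (S4), the first three summands contribute $0$, the fourth contributes $-2$, and exactly one pair $(\nu,\beta)$ contributes $2$. ∎

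### 3.2 Upper bound $O(n^{2.85}\log n)$

*Proof of Theorem 1.3.* First let $n=2^{20m}$. Take $K=2^{3m}$ and $\ell=19m$, so that $K^6q^{-18/19}=1$. Lemmas 2.4 and 3.1 write $\mathcal D$ as a sum of at most
$$(6m+207)\,q^3=(6m+207)\,n^{57/20}$$
summands, each with two factors of rank one.

Identify the labels with triples $s=(k_0,k_1,k_2)\in[2^m]^3$. On the two legs of colour $c$, apply the linear map $e_{s,y}\mapsto e_{k_c,y}$. The $K$ blocks of $\mathcal D$ become the $K$ block products whose sum is $\mathcal M_n$. No rank increases, and we discard the summands that vanish.

For general $n$, round up to a power of $2^{20}$ and delete the extra rows and columns. Again no rank increases. ∎

The next section replaces this seed by one whose ranks are given in advance.

## 4 New algorithms of prescribed type

### 4.1 How to construct a seed with given ranks

We use König's theorem [9]: the edges of a bipartite multigraph of maximum degree at most $L$ can be partitioned into $L$ matchings.

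**Lemma 4.1.** *Let $K=4\kappa h$, where $\kappa$ and $h$ are positive integers. Let $(a_i,b_i,c_i)$ be a finite list of triples in $[\kappa]^3$ such that $\sum a_i$, $\sum b_i$ and $\sum c_i$ are all at least $K$. Then there is a seed of size $K$ that consists of $4\kappa$ simple summands and, for each $i$, one summand whose factors have ranks at most $a_i,b_i,c_i$.*

*Proof.* Put $L=4\kappa$ and identify the labels with pairs $(\lambda,r)\in[L]\times[h]$. We call $\lambda$ the *class* of the label.

The $L$ simple summands are the $J_\lambda\otimes J_\lambda\otimes J_\lambda$, where $J_\lambda$ is the all-ones matrix on class $\lambda$, extended by zero. Together they contribute $1$ to each of (S1)–(S4) if $s$ and $t$ are in the same class, and $0$ otherwise. So the other summands must contribute $-1$ if $s$ and $t$ are distinct and in the same class, and $0$ otherwise.

*Distribution of the work.* Give the index $i$ respectively $a_i,b_i,c_i,a_i$ *slots* of kinds $1,2,3,4$. Number its slots of each kind starting from $1$. For each kind, keep exactly $K$ slots in total, and divide them into $h$ *rounds* of $L$ slots.

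View each retained slot as an edge joining its index to its round. The resulting bipartite multigraph has maximum degree $L$, so its edges split into $L$ matchings. If a slot lies in the $\lambda$th matching and in the $r$th round of its kind, give it the label $(\lambda,r)$. Then:

1. each label is given to exactly one slot of each kind;
2. the slots of any one index have labels in distinct classes.

*The summand of index $i$.* To each label $s$ we attach six vectors
$$y(s)=(y_1(s),\dots,y_6(s))\in(\mathbb F^{a_i})^2\times(\mathbb F^{b_i})^2\times(\mathbb F^{c_i})^2 .$$
We then set
$$P_i[s,t]=y_1(s)\cdot y_2(t),\qquad Q_i[s,t]=y_3(s)\cdot y_4(t),\qquad S_i[s,t]=y_5(s)\cdot y_6(t).$$
These matrices satisfy the required rank bounds.

For each retained slot of $i$, with number $\alpha$ and label $s$, define $y$ on the class of $s$ by the following table.

| kind $f$ | $y(s)$ | $y(t)$, for $t\neq s$ in the class of $s$ |
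|---|---|---|
| 1 | $(e_\alpha,0,e_1,e_1,0,0)$ | $(0,-e_\alpha,0,0,e_1,e_1)$ |
| 2 | $(0,0,e_\alpha,0,e_1,e_1)$ | $(e_1,e_1,0,-e_\alpha,0,0)$ |
| 3 | $(e_1,e_1,0,0,e_\alpha,0)$ | $(0,0,e_1,e_1,0,-e_\alpha)$ |
| 4 | $(e_\alpha,0,e_1,0,e_1,0)$ | $(0,-e_\alpha,0,e_1,0,e_1)$ |

On all other classes put $y=0$. By property 2, no class is treated twice. In row $f$, the support of $y(s)$ is $\Sigma_f$ and the support of $y(t)$ is its complement.

*Verification.* Consider the contribution of this summand to equation (S$f$) at an arbitrary pair $(s,t)$. It involves $y_j(s)$ for $j\in\Sigma_f$ and $y_j(t)$ for $j\notin\Sigma_f$. The eight supports in the table are distinct sets of three legs. So the contribution vanishes unless $y(s)$ and $y(t)$ come from the left and right entries of row $f$, respectively.

In that case the contribution is $-e_\alpha\cdot e_{\alpha'}$, where $\alpha$ and $\alpha'$ are the numbers of the two slots involved. It therefore equals $-1$ precisely when $s$ labels a slot of $i$ of kind $f$ and $t$ is another member of its class. Otherwise it is $0$. Summing over $i$ and using property 1 finishes the proof. ∎

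### 4.2 Realizing a candidate

We also use the Steinitz lemma, in the form proved in [6]. It states that vectors of norm at most $1$ and of sum zero, in a real normed space of dimension $d$, can be ordered so that every partial sum has norm at most $d$.

*Proof of Theorem 1.2.* All implied constants below are absolute. Put $\kappa=\lfloor n^{1/14}\rfloor$. For $0\le a\le\kappa$, let $\Delta_a$ be a diagonal zero-one matrix of order $n$ and rank $a$, supported on the last $\kappa$ indices. We regard $T$ as a list of monomials, with repetitions.

*Step 1: surplus monomials.* Any sublist of $T$ can be realized by summands whose sum is zero, with the help of at most $\kappa^6$ further simple summands. Indeed, realize the copies of $X^aY^bZ^c$ in pairs $\pm\Delta_a\otimes\Delta_b\otimes\Delta_c$. If one copy is left over, cancel it with $abc\le\kappa^3$ simple summands. There are at most $\kappa^3$ distinct monomials, which gives the bound.

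Together with the classical algorithm, this proves the theorem for bounded $n$. For large $n$, it remains to write $\mathcal M_n$ using some sublist of $T$ and $O(n^3/\kappa)$ further simple summands.

*Step 2: blocks.* Let $q=2^\ell$ be the least power of two with $q\ge\kappa^{12}$. Let $K$ be the largest multiple of $4\kappa$ with $Kq\le n-\kappa$. Then
$$K=\Theta(\kappa^2),\qquad n-Kq=O(\kappa q)=O(n/\kappa).$$
So $\mathcal M_n$ is the sum of $\mathcal M_{Kq}$, placed on the first $Kq$ indices, and $O(n^3/\kappa)$ simple summands.

Index the $K^3$ block products of $\mathcal M_{Kq}$ by $(s,s+\alpha,s+\beta)$, with $s,\alpha,\beta\in\mathbb Z/K$. For fixed $(\alpha,\beta)$, they form a copy of $\mathcal D$, up to a permutation of the basis in each colour. Thus $\mathcal M_{Kq}$ is a sum of $K^2$ copies of $\mathcal D$.

*Step 3: sharing out the monomials.* Group the monomials of $T$ into *packets* of $q^3$ equal monomials, leaving fewer than $q^3$ copies of each. Let $v_1,\dots,v_N\in[\kappa]^3$ be the exponent vectors of the packets, and let $\bar v$ be their mean. By (1), every coordinate of $N\bar v$ is at least $K^3-\kappa^4$, which is positive for large $n$.

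Apply the Steinitz lemma to the vectors $v_i-\bar v$, whose maximum norm is at most $\kappa$. In the resulting order, any $m$ consecutive vectors $v_i$ have sum at least $m\bar v-6\kappa$ in each coordinate. Take $K^2$ disjoint runs of $m=\lfloor N/K^2\rfloor$ consecutive packets. Every coordinate of the sum of a run is at least
$$K-\kappa^4/K^2-7\kappa=K-O(\kappa).$$
After $O(\kappa)$ triples $(1,1,1)$ are appended, each run satisfies the hypothesis of Lemma 4.1.

Assign one run to each copy of $\mathcal D$, and apply Lemmas 4.1 and 2.4. Each packet of the run gives $q^3$ summands, whose ranks are at most the prescribed ones. All the other summands are simple or zero. Their number is $O(\kappa q^3)$ per copy, because
$$K^6q^{-18/19}=O(\kappa^{12-216/19})=O(\kappa).$$

*Step 4: making the ranks exact.* Suppose that a packet with exponents $(a,b,c)$ gave the summands $P(x)\otimes Q(x)\otimes S(x)$. Their ranks $(a',b',c')$ do not depend on $x$. Replace these summands by
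$$\big(P(x)+\Delta_{a-a'}\big)\otimes\big(Q(x)+\Delta_{b-b'}\big)\otimes\big(S(x)+\Delta_{c-c'}\big).$$
The added matrices use rows and columns outside the first $Kq$, so the ranks are now exactly $(a,b,c)$.

Sum the change over $x$ and over all packets of one run. The result is a linear combination of tensors like the $\mathcal W_{\mathbf s}$, except that in at least one of the three matrices both legs are replaced by a constant vector $e_z$, with $z>n-\kappa$. There are at most $3\kappa(K^2+\kappa)^2=O(\kappa^9)$ such tensors.

In each of them at most four legs read bits, so at most $2\ell$ bits are shared. As in the proof of Lemma 2.4, each is a sum of at most $q^2$ simple summands. Hence $O(\kappa^9q^2)=O(q^3)$ simple summands cancel the change.

Over all $K^2$ copies, Steps 3 and 4 use $O(\kappa K^2q^3)=O(n^3/\kappa)$ further simple summands. Step 1 realizes the monomials outside the runs. Altogether $e=O(n^3/\kappa)=O(n^{3-1/14})$. ∎

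### 4.3 Consequences

Theorem 1.2 reduces questions about a fixed set of rank triples to linear programming.

**Corollary 4.2.** *Fix a finite set $\mathcal S$ of rank triples that contains $(1,1,1)$, and put*
$$\tau=\min\Big\{\sum_{v\in\mathcal S}x_v\ :\ x\ge0,\ \sum_{v\in\mathcal S}x_vv\ge(1,1,1)\Big\}.$$
*Among the algorithms for $\mathcal M_n$ whose rank triples all lie in $\mathcal S$, the least number of summands is $\tau n^3+O(n^{3-1/14})$.*

*Proof.* The lower bound is (1). For the upper bound, take an optimal $x$. Apply Theorem 1.2 to the candidate that has $\lceil x_vn^3\rceil$ monomials of exponent $v$ for each $v\in\mathcal S$. ∎

For $\mathcal S=\{(1,1,1),(k,1,1),(1,k,1),(1,1,k)\}$ one finds $\tau=3/(k+2)$. The case $k=2$ is the example in the introduction.

The next statement has no restriction on the height.

**Corollary 4.3.** *Fix a field and a real function $\varphi$ on triples of positive integers. The inequality $\sum_i\varphi(a_i,b_i,c_i)\ge n^3$ holds for every $n$ and every algorithm for $\mathcal M_n$ if and only if there are $\theta_1,\theta_2,\theta_3\ge0$, with sum $1$, such that*
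$$\varphi(a,b,c)\ge\theta_1a+\theta_2b+\theta_3c\qquad\text{for all }a,b,c.$$

*Proof.* Sufficiency follows from (1). For necessity, fix $k$, and let $x\ge0$ be supported on $[k]^3$ with $\sum x_vv\ge(1,1,1)$. Apply Theorem 1.2 as in the previous proof and let $n\to\infty$. This gives $\sum x_v\varphi(v)\ge1$.

Linear programming duality now yields $\theta\ge0$ with $\sum\theta_j\ge1$ and $\theta\cdot v\le\varphi(v)$ on $[k]^3$. We may scale $\theta$ down so that its sum is $1$. As $k$ grows, the sets of such $\theta$ are nonempty, compact and nested, so they have a common point. ∎

For example, $\sum_i(a_ib_ic_i)^\theta\ge n^3$ holds for all algorithms of all sizes if and only if $\theta\ge1$.

**Remark 4.4.** The type of $\langle3\times5\times5:58\rangle$ in [15] has rank sums $(90,102,90)$. Tiling a large product with this algorithm takes about $n^3/75$ copies of its type. By Theorem 1.2, $\lceil n^3/90\rceil$ copies suffice together with $o(n^3)$ simple summands. By (1), the constant $90$ cannot be increased.

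## 5 Perspectives

For heights up to $n^{1/14}$, Friedman's inequalities describe the types of $n\times n$ algorithms to within $O(n^{3-1/14})$ simple summands. We do not know whether a statement with error $o(n^3)$ holds for heights close to $n$. We also do not know the smallest possible error, which Remark 2.2 shows to be sometimes positive.

The best exponent for algorithms with two rank-one factors in every summand lies between $\omega$ and $2.85$. Its value remains open.

Finally, our constructions are large: the count in Section 3.2 first drops below $n^3$ at $n=2^{60}$. The search methods of [7, 15] might find a much smaller algorithm with $\sum_i\min(a_i,b_i,c_i)<mnp$.
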